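# POPULATION-INDEPENDENT EQUILIBRIA AND THE PRICE OF SHARING IN MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the agents of a Markov game are interchangeable, they can be given one shared policy without distorting the Nash gap. We ask whether this reduction keeps the equilibria that are cheap to run and to learn, and show that it can lose all of them. Consider $N$ noisy agents coupled through a common shock and Lipschitz functions of their empirical distribution. Every such game has a stationary $\epsilon$-Nash policy that treats a fixed panel of agents specially. The number of agents it observes, the model error it tolerates, and the number of generative-model queries needed to learn it are all independent of $N$. No monotonicity, uniqueness, or potential structure is assumed. For shared policies all three statements fail at a constant $\epsilon$. There are games in which every shared equilibrium observes $\Omega(N)$ agents and is destroyed by a model error of $O(N^{-1/2})$, and learning a shared equilibrium can require any prescribed power of $N$ queries. The positive result rests on a clock that the panel stores in its own local states.

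## 1 INTRODUCTION

Games with interchangeable agents are usually solved with a shared policy. Anonymous (2026) justifies this practice: a shared policy is one table indexed by *pointed orbits*, an agent's own state together with the multiset of the others' states, and deviations of the same form already attain its Nash gap. The table still grows with the number of agents $N$, and so does the number of transition rows to be estimated. Remark I.1 of that paper observes that coarser statistics need not certify the gap.

Measuring the gap correctly does not tell us which equilibria survive the reduction. Sharing leaves fewer policies to search, but the discarded ones might include the simplest equilibria. The question is therefore whether sharing can make equilibrium *more* expensive.

We answer it for weakly coupled games, where sharing looks most harmless. At a fixed small accuracy and for large $N$, the worst-case costs are as follows.

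| | Stationary policies | Shared stationary policies |
|---|---|---|
| Other agents observed | $O(1)$ | $\Theta(N)$ |
| Model error tolerated | $\Omega(1)$ | $\Theta(N^{-1/2})$ |
| Generative-model queries | $O(1)$ | $\Omega(N^{d/2})$ with $4^{d+1}$ local states, $d\ge3$ |

The left column is the main result (Section 3.1). A policy that knows the population only approximately can be exploited by a deviator who knows it exactly and so predicts tomorrow's play better. Backward induction would fix this by observing more coarsely at each step, but a stationary policy has no clock. We build one by having designated agents perturb their actions slightly, leaving a trace in their local states. The dynamics may erase the trace. When they do, they also erase the effect of an agent's action on its own future, so later play no longer matters for that choice.

Shared policies cannot designate anyone, and we prove that they pay for it (Section 3.2). Section 4 derives the separation in sample complexity.

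### 1.1 Related Work

**Symmetry reductions.** We use the symmetric games, pointed orbits, and generative model of Anonymous (2026). Its pooled estimator, for potential games, queries a number of rows polynomial in $N$. Our results are consistent with its gap identity, which concerns the evaluation of a given shared policy.

**Population-independent guarantees need extra structure.** Mean-field policies give approximate equilibria when they may depend on time, initial states are i.i.d., and there is no common shock (Saldi et al., 2018). Perrin et al. (2022) obtain one stationary mean-field policy for all initial distributions when the equilibrium flow is unique. Yardim & He (2025) prove sample bounds independent of $N$ for finite-horizon monotone games. Without monotonicity, Höfer et al. (2025) prove convergence of Markov perfect equilibria over short times. Anand & Karmarkar (2026) subsample the population in a cooperative setting. Theorem 1 gives a stationary policy in general-sum discounted games without these restrictions.

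**Nonexistence on continuous spaces.** Levy (2013) gives a stochastic game with no measurable stationary approximate equilibrium. Simon & Tomkowicz (2018) give a Bayesian game with no measurable approximate equilibrium even on average. Appendix D adapts their idea, that non-amenability makes disagreement persist at every scale, to the toral expanders of Margulis (1973) and Gabber & Galil (1981). Our games are finite and do have shared equilibria, and we bound the cost of each of them.

**Borrowed tools.** Storing history in small action perturbations appears in repeated games (Barlo et al., 2009). There the last action is visible, whereas here an arbitrary kernel may destroy the message. That noise limits one player's influence goes back to Green (1980). Lemma A.1(d) is an instance of the approximate independence studied by Han & Niles-Weed (2024).

## 2 PRELIMINARIES

Let $\mathcal C$, $\mathcal B$, and $\Omega$ be finite sets of local states, actions, and shocks, and let $\gamma\in(0,1)$. For $s\in\mathcal C^N$ and $a\in\mathcal B^N$, let $m(s)$ be the histogram (empirical distribution) of the $s^i$, and $\nu(s,a)$ that of the pairs $(s^i,a^i)$. Distributions are compared in the $\ell_1$ norm $\|\cdot\|$, and $\mathbb E_\omega$ is the uniform average over $\Omega$.

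**Definition 1.** A *model* consists of a kernel $p_\omega(\cdot\mid x,b,\nu)\in\Delta(\mathcal C)$ and a reward $r(x,b,\nu)\in[0,1]$, for $\nu\in\Delta(\mathcal C\times\mathcal B)$. It is *regular* if both are $L$-Lipschitz in $\nu$ and all transition probabilities are at least $p_0>0$. The game $M_N(p,\mu)$ has an exchangeable initial distribution $\mu$, discount $\gamma$, and
$$P(s'\mid s,a)=\mathbb E_\omega\prod_{i}p_\omega\big(s'^i\mid s^i,a^i,\nu(s,a)\big),\qquad r^i(s,a)=r\big(s^i,a^i,\nu(s,a)\big).$$

These games are agent-permutation-symmetric. The *distance* between two kernels is the supremum of $\|p_\omega(\cdot\mid x,b,\nu)-\tilde p_\omega(\cdot\mid x,b,\nu)\|$.

Policies are stationary product policies, $V^i_\pi$ is agent $i$'s discounted value, and
$$\mathrm{NashGap}_M(\pi)=\max_i\max_{\tilde\pi^i}\big\{V^i_{\tilde\pi^i,\pi^{-i}}(\mu)-V^i_\pi(\mu)\big\}.$$
The deviation may always use the entire state. A policy is *shared* if $\pi^i(\cdot\mid s)$ is the same function of $(s^i,m(s))$ for every $i$. It *reads $k$ agents* if each agent's action can be drawn by a randomized procedure that sees its own local state and inspects, possibly adaptively, at most $k$ others.

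Unless stated otherwise, implicit constants depend only on $|\mathcal C|,|\mathcal B|,|\Omega|,L,p_0,\gamma$.

## 3 EQUILIBRIA WITH AND WITHOUT SHARING

### 3.1 Panel Policies

**Definition 2.** In a *panel policy of size $k$*, agent $i$ acts by a table indexed by $(s^i,s^1,\dots,s^k)$, and all agents $i>k$ use the same table.

Such a policy is one finite object that can be played for every $N\ge k$.

**Theorem 1** (Proof in Appendix B). *For $\epsilon\in(0,1/2)$ there is $k\le\exp(O(\log^2(1/\epsilon)))$ with the following property. Every regular model $(p,r)$ has a panel policy $\pi$ of size $k$ such that*
$$\mathrm{NashGap}_{M_N(\tilde p,\mu)}(\pi)\le\epsilon$$
*for all $N\ge k^4$, all exchangeable $\mu$, and all kernels $\tilde p$, regular or not, within distance $k^{-2}$ of $p$.*

*Proof idea.* The panel is divided into *markers*, which encode a level $\ell$, and *censuses*, which estimate $m(s)$. Higher levels use much smaller censuses. At level $\ell$, for every local state $x$ and action $b$, one marker of stage $\ell+1$ slightly favors $b$ at $x$. The level is the highest stage whose markers visibly differ.

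Compare two actions $b,b'$ at $x$. The difference between their markers evolves, up to small errors, as a multiple of the difference these actions make to an agent's own future state distribution. While that difference is appreciable, the level stays above $\ell$. Play then depends only on coarse censuses, whose law the current census predicts accurately. Once the difference has faded, it stays small, because Markov kernels do not expand $\ell_1$ distances. The current census therefore determines the advantage of $b$ over $b'$, although it need not determine the value of either. Kakutani's theorem supplies a rule that is greedy for these estimated advantages.

The deviator in Theorem 1 may belong to the panel. For $N<k^4$, any exact stationary equilibrium (Fink, 1964) reads fewer than $k^4$ agents, so the observation bound is uniform in $N$.

### 3.2 Shared Policies

A shared equilibrium exists by the usual fixed-point argument. It may be neither simple nor robust, even when it is tailored to $N$ and $\mu$.

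**Theorem 2** (Proof in Appendices D and E). *For every $\gamma\in(0,1)$ there are a regular two-action model $(p,r)$, exchangeable distributions $\mu_N$, and constants $\epsilon_0,c,C>0$ such that, for all large $N$ and every shared policy $\pi$:*

*(a) if $\pi$ reads at most $cN$ agents, its Nash gap in $M_N(p,\mu_N)$ exceeds $\epsilon_0$;*

*(b) for some regular $\tilde p$ within distance $C/\sqrt N$ of $p$, its Nash gap in $M_N(\tilde p,\mu_N)$ exceeds $\epsilon_0$.*

*Proof idea.* The histogram encodes a point $\theta$ of a torus, which shock $\omega$ sends to $F_\omega\theta$. Agents buy or sell a claim. Its price is the mean action, and its payoff depends on the next price. Trades cancel in the expected histogram, so they cannot store a clock there. A price that is approximately a function $f(\theta)$ must approximately solve
$$f=Tf,\qquad Tf(\theta):=\operatorname{Re}\,\mathbb E_\omega\big[g_\omega(\theta)\,h(f(F_\omega\theta))\big],\qquad h(t):=e^{\mathrm iKt}.\tag{1}$$
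We choose the data so that no measurable $f$ comes close. An equilibrium price must then react to the $N^{-1/2}$ fluctuations of the histogram. This requires reading $\Omega(N)$ agents and knowing the dynamics at that scale.

Both orders are tight. Every policy reads at most $N-1$ agents. A kernel error $\delta$ changes each row of $P$ by $O(\delta\sqrt N)$ (Lemma A.1(b)), and hence changes every Nash gap by $O(\delta\sqrt N)$ (Anonymous, 2026, Lemmas N.2 and N.3).

## 4 FROM EQUILIBRIA TO SAMPLE COMPLEXITY

Suppose now that the regular kernel is unknown and everything else is known. A query $(s,a)$ returns one draw from $P(\cdot\mid s,a)$ without revealing the shock. Since Theorem 1 tolerates a fixed model error, a fixed number of queries suffices.

**Corollary 1** (Proof in Appendix C). *For $\epsilon\in(0,1/2)$ there is $B\le\exp(O(\log^2(1/\epsilon)))$ such that, for all $N\ge B$, an algorithm using $B$ nonadaptive queries returns a panel policy with expected Nash gap at most $\epsilon$.*

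No such algorithm can return a shared policy, even one that reads the whole state.

**Theorem 3** (Proof in Appendix E). *For every $\gamma\in(0,1)$ and integer $d\ge3$ there are a class of regular two-action models with $4^{d+1}$ local states and fixed $\Omega,r,L,p_0$, exchangeable distributions $\mu_N$, and constants $\epsilon_0,c>0$ with the following property. For all large $N$, every adaptive randomized algorithm that makes at most $cN^{d/2}$ queries and returns a shared policy has expected Nash gap above $\epsilon_0$ on some model in the class.*

*Proof idea.* Perturb the dynamics of Theorem 2 independently on $\Theta(N^{d/2})$ cells of a $d$-dimensional torus. A query reveals at most one cell, and a shared policy that is ignorant of almost all cells cannot be near equilibrium.

## 5 CONCLUSION

Sharing preserves the Nash gap but can discard every equilibrium whose cost is independent of the population. In regular games, breaking the symmetry among a bounded number of agents always recovers one. These are worst-case statements with large constants. We do not know whether the panel size can be made polynomial in $1/\epsilon$, or whether Theorems 2 and 3 hold without a common shock.

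---

The appendix proves the upper bounds first and the lower bounds second.

- **Noise.** Appendix A collects four estimates.
- **Panel policies.** Appendices B and C prove Theorem 1 and Corollary 1.
- **Shared policies.** Appendix D constructs the data of Eq. (1), and Appendix E proves Theorems 2 and 3.

## A NOISE ESTIMATES

**Lemma A.1.** *Let $X_1,\dots,X_n\in\mathcal C$ be independent with laws $\lambda_i$ and count vector $R$.*

*(a) $\mathbb E\|R/n-\mathbb ER/n\|\le\sqrt{|\mathcal C|/n}$. The same holds for sampling without replacement.*

*(b) If $\lambda_i\ge p_0$ and $\|\lambda_i'-\lambda_i\|\le\delta$ for all $i$, the two product laws are within $\delta\sqrt{n/p_0}$ in total variation (TV).*

*(c) If $\lambda_i\ge p_0$ for all $i$, then $R+\mathbf 1_x$ and $R+\mathbf 1_{x'}$ are within $(2p_0(n+1))^{-1/2}$ in TV.*

*(d) Suppose $\lambda_i=\lambda\,(1+c_i\varphi)$, where $\mathbb E_\lambda\varphi=0$, $|\varphi|\le\beta\le1/2$, $|c_i|\le1$, and $\sum_ic_i=0$. Then $R$ is within $2\beta$ in TV of the count vector of $n$ i.i.d. draws from $\lambda$.*

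*Proof.* (a) The coordinate variances of $R/n$ sum to at most $1/n$. Apply Cauchy–Schwarz.

(b) Each factor has KL divergence at most its $\chi^2$ divergence, which is at most $\delta^2/p_0$. Apply Pinsker's inequality.

(c) Let $x\ne x'$. Generate each $X_i$, with probability $2p_0$, by a fair coin between $x$ and $x'$. Condition on the number $Z$ of coins and on the other draws. The distance is then the largest atom of $\mathrm{Bin}(Z,1/2)$, which is at most $(Z+1)^{-1/2}$. Finally use Jensen's inequality and $\mathbb E(Z+1)^{-1}\le(2p_0(n+1))^{-1}$.

(d) Shuffle the $X_i$ uniformly. Their density with respect to $\lambda^{\otimes n}$ becomes
$$\sum_{S\subseteq[n]}\binom n{|S|}^{-1}E_{|S|}\prod_{i\in S}\varphi(X_i),$$
where $E_j$ is the coefficient of $z^j$ in $\prod_i(1+c_iz)$. Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, this polynomial has modulus at most $e^{n|z|^2/2}$. Cauchy's estimate at $|z|^2=j/n$ gives $E_j^2\le(en/j)^j\le e^j\binom nj$. By orthogonality, $\chi^2\le\sum_{j\ge1}(e\beta^2)^j\le9\beta^2$, and TV is at most $\frac12\sqrt{\chi^2}$. □

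## B PROOF OF THEOREM 1

For small $\alpha>0$ we construct a policy with gap $O(\alpha)$. Taking $\alpha$ to be a small multiple of $\epsilon$ proves the theorem.

**The panel.** Put $H=\lceil\log\alpha/\log\gamma\rceil$ and $n=n_H=\lceil H^4\alpha^{-8}\rceil$. Define recursively
$$\delta_\ell=\frac{\alpha}{H^2(1+L)^H\sqrt{n_{\ell+1}}}\quad(-1\le\ell<H),\qquad n_\ell=\Big\lceil\frac{H^4}{\alpha^2\delta_\ell^2}\Big\rceil\quad(0\le\ell<H).$$
The panel consists of the following disjoint groups:

- a marker $J_{j,x,b}$ of $n$ agents for each stage $1\le j\le H$ and each $(x,b)\in\mathcal C\times\mathcal B$;
- a census $I_\ell$ of $n_\ell$ agents for each $0\le\ell\le H$.

Since $n_\ell/n_{\ell+1}\le\alpha^{-O(1)}$, the total size is $k\le\exp(O(\log^2(1/\alpha)))$. Also $1/\delta_{-1}\le n_0\le k$.

Let $y=(y^J)_J$ list the histograms of all groups. Stage $j$ is *lit* if two of its markers are more than $\alpha^3$ apart. The *level* $\ell(y)$ is the highest lit stage, or $0$ if none is lit. The *view* $o(y)$ is $y$ with the censuses $I_j$, $j<\ell(y)$, deleted.

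A rule $\psi(\cdot\mid x,o)$ defines a panel policy $\pi$. Agent $i$ draws its action from $\psi(\cdot\mid s^i,o(y))$, with one exception. The markers of stage $\ell(y)+1$, if that stage exists, are *active*: a member of $J_{\ell(y)+1,x,b}$ whose local state is $x$ replaces its action by $b$ with probability $\alpha$.

**An auxiliary chain.** The chain has state $(m,y)$, with $m\in\Delta(\mathcal C)$. It draws a shock $\omega$ and sets
$$\nu(x,b)=m(x)\psi(b\mid x,o(y)),\qquad\Gamma(x,\cdot)=\sum_b\psi(b\mid x,o(y))\,p_\omega(\cdot\mid x,b,\nu).\tag{2}$$
Then $m$ moves to $m\Gamma$, while the panel members independently act by $\pi$ and move by $p_\omega(\cdot\mid\cdot,\cdot,\nu)$.

A separate *test agent* moves by the same kernel, earns $r(\cdot,\cdot,\nu)$, and affects nothing. Let $Q(x,b;m,y)$ be its value when it starts at $x$, plays $b$, and then follows $\psi$. Let $V(x;m,y)$ be the average of $Q$ over $b\sim\psi(\cdot\mid x,o(y))$.

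For each view $o$, let $\hat m(o)$ be the histogram of the census at its level, and fix a panel state $\hat y(o)$ with that view. There are finitely many views. Moreover $Q$ is continuous in $\psi$, being a uniform limit of finite sums of continuous functions. Kakutani's theorem therefore gives a rule with
$$\operatorname{supp}\psi(\cdot\mid x,o)\subseteq\arg\max_bQ\big(x,b;\hat m(o),\hat y(o)\big)\quad\text{for all }x,o.\tag{3}$$
Fix this $\psi$. It does not depend on $N$, $\mu$, or $\tilde p$.

For $-1\le\ell<H$, let $\tau$ be the first time $t\ge1$ with $\ell(y_t)\le\ell$. Let $Q_\ell$ be the part of $Q$ earned before time $\min(\tau,H)$.

**Lemma B.1** (Coarser play is predictable). *Suppose $y,\hat y$ have the same view and agree on the censuses $I_j$, $j>\ell$, and $\|m-\hat m\|\le\delta_\ell$. Then $|Q_\ell(x,b;m,y)-Q_\ell(x,b;\hat m,\hat y)|=O(\alpha)$. In particular,*
$$\|m-\hat m\|\le\delta_{-1}\ \Longrightarrow\ |V(x;m,y)-V(x;\hat m,y)|=O(\alpha).\tag{4}$$

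*Proof.* Run both chains with the same shocks. Track the test agent, the markers, and the censuses $I_j$ with $j>\ell$, which are $O(Hn_{\ell+1})$ agents in all. As long as the tracked states agree, the levels agree, and before time $\tau$ the views agree too. The tracked actions can then be chosen equal, and Eq. (2) gives
$$\|\nu_t-\hat\nu_t\|=\|m_t-\hat m_t\|\le(1+L)^t\delta_\ell.$$
By Lemma A.1(b), the tracked states can be kept equal through time $\min(\tau,H)$, except with probability $O(H(1+L)^H\delta_\ell\sqrt{Hn_{\ell+1}})=O(\alpha)$. While they agree, the rewards differ by $O(\alpha)$. For Eq. (4), take $\ell=-1$, so that $\tau=\infty$, and use $\gamma^H\le\alpha$. □

**Lemma B.2** (An erased clock does not affect incentives). *Suppose $\ell(y)=\ell<H$ and every marker has mass at least $\alpha$ at $x$. Then, at $(m,y)$ and for all $b,b'$,*
$$Q(x,b)-Q(x,b')=Q_\ell(x,b)-Q_\ell(x,b')+O(\alpha).$$

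*Proof.* Condition on the shocks and the path of the chain. Let $\rho^b_t$ be the conditional law of the test agent at time $t\ge1$ after first action $b$, and put $w_t=\rho^b_t-\rho^{b'}_t$. Then $w_{t+1}=w_t\Gamma_t$, so $\|w_t\|$ is nonincreasing. The error to be bounded is thus at most
$$(1-\gamma)^{-1}\big(\mathbb E[\|w_\tau\|\mathbf 1\{\tau<H\}]+2\gamma^H\big).$$

Let $u_t,u'_t$ be the histograms of $J_{\ell+1,x,b}$ and $J_{\ell+1,x,b'}$. These markers are active at time $0$, so the mean of $u_1-u_1'$ given $\omega_0$ is
$$\alpha u_0(x)w_1+(u_0-u_0')\Gamma_0+\alpha\big(u_0(x)-u_0'(x)\big)\big(\rho_1^{b'}-\Gamma_0(x,\cdot)\big).$$
Stage $\ell+1$ is unlit at time $0$, so the last two terms have total norm at most $3\alpha^3$.

For $1\le t<\tau$ these markers are inactive. The mean of $u_{t+1}-u'_{t+1}$, given the past and $\omega_t$, is then $(u_t-u_t')\Gamma_t$. Let $\xi_t$ be the deviation of $u_t-u'_t$ from its conditional mean. On $\{\tau<H\}$, iterating gives
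$$\big\|u_\tau-u'_\tau-\alpha u_0(x)w_\tau\big\|\le3\alpha^3+\sum_{t=1}^H\|\xi_t\|.$$
The stage is unlit again at time $\tau$, so $\|u_\tau-u_\tau'\|\le\alpha^3$. Using $u_0(x)\ge\alpha$ and Lemma A.1(a),
$$\mathbb E[\|w_\tau\|\mathbf 1\{\tau<H\}]\le\alpha^{-2}\big(4\alpha^3+2H\sqrt{|\mathcal C|/n}\big)=O(\alpha).\qquad\square$$

Call $(x,m,y)$ *good* if $\ell=\ell(y)<H$, $\|m-y^{I_\ell}\|\le\delta_\ell$, and every marker has mass at least $\alpha$ at $x$. At a good triple, apply Lemma B.2 at both $(m,y)$ and $(\hat m(o(y)),\hat y(o(y)))$, and Lemma B.1 between them. Differences of action values at the two points agree up to $O(\alpha)$. By Eq. (3),
$$\max_bQ(x,b;m,y)-V(x;m,y)=O(\alpha)\quad\text{at every good triple.}\tag{5}$$

**The finite game.** Fix an agent $i$ of $M_N(\tilde p,\mu)$. Let it use any stationary policy while the others follow $\pi$. From now on $m_t,y_t$ are the actual histograms, and $\nu_t,\Gamma_t$ are computed from them by Eq. (2).

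All but $k+1$ agents follow $\psi$. Hence, given $s_t$ and $a^i_t$,
$$\mathbb E\|\nu(s_t,a_t)-\nu_t\|=O(N^{-1/2}+k/N)=O(k^{-2}).$$
Couple each step with an *ideal step* that has the same actions and shock but moves the agents by $p_\omega(\cdot\mid\cdot,\cdot,\nu_t)$. Each agent's two next states differ with probability $O(k^{-2})$. In the ideal step the agents move independently given $s_t$ and $\omega_t$. Lemma A.1(a) therefore gives, conditionally on $s_t$ and $a_t^i$,
$$\mathbb E\|m_{t+1}-m_t\Gamma_t\|=O(k^{-2}),\qquad\mathbb E\|y^J_{t+1}-y^J_t\Gamma_t\|=O(|J|^{-1/2})\tag{6}$$
for every group $J$ that is not active at time $t$.

**Lemma B.3** (Play stays good). *For each $t<H$, the triple $(s^i_t,m_t,y_t)$ is good with probability $1-O(\alpha)$.*

*Proof.* Define
$$W_J=\|y_0^J-m_0\|+\sum_{t<H}\Big(\|m_{t+1}-m_t\Gamma_t\|+\mathbf 1\{J\text{ inactive at }t\}\,\|y^J_{t+1}-y^J_t\Gamma_t\|\Big).$$
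If $J$ has not been active before time $t\le H$, then $\|y^J_t-m_t\|\le W_J$. By exchangeability, $y^J_0$ is a sample without replacement from $m_0$. Together with Eq. (6), this gives $\mathbb EW_J=O(H/\sqrt{|J|})$.

Apply Markov's inequality to each of the $O(H)$ groups. With probability $1-O(\alpha)$, every marker has $W_J\le\alpha^3/2$, and $W_{I_\ell}\le\delta_\ell$ for every $\ell<H$.

On this event $\ell(y_t)\le t$, by induction on $t$. Indeed, a stage $j>t$ cannot have been active earlier, so its markers are within $\alpha^3/2$ of $m_t$ and it is unlit. Censuses are never active, so the first two conditions of goodness hold.

It remains to check the mass condition. At $t=0$, exchangeability gives $\Pr(m_0(s_0^i)<2\alpha)\le2|\mathcal C|\alpha$, and on the event above all markers are within $\alpha$ of $m_0$. At $t\ge1$, given the preceding state, actions, and shock, agents move independently and reach each state with probability at least $p_0/2$. By Chebyshev's inequality, all marker masses are at least $p_0/4\ge\alpha$, except with probability $O(H/n)$. □

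**Lemma B.4** (Bellman residual). *Put $V_t=V(s_t^i;m_t,y_t)$. Uniformly over states and actions,*
$$\mathbb E\big[r^i(s_t,a_t)+\gamma V_{t+1}\mid s_t,\ a^i_t=b\big]=Q(s^i_t,b;m_t,y_t)+O(\alpha).$$

*Proof.* The expected reward is within $O(k^{-2})$ of $r(s_t^i,b,\nu_t)$. By Eq. (6) and $1/\delta_{-1}\le k$, we have $\|m_{t+1}-m_t\Gamma_t\|\le\delta_{-1}$ except with probability $O(1/k)$. Eq. (4) then lets us replace $m_{t+1}$ by $m_t\Gamma_t$ at cost $O(\alpha)$. Passing to the ideal step for agent $i$ and the panel costs a further $O(1/k)$.

If $i$ is outside the panel, this is exactly one step of the auxiliary chain. Suppose instead that $i$ belongs to a group $J$. The next count vector of $J$ is $R+\mathbf 1_{x'}$, where $x'$ is the next state of $i$ and $R$ counts the other members. In the auxiliary chain it is $R+\mathbf 1_{x''}$, with $x''$ drawn separately from the test agent's state $x'$. By Lemma A.1(c), the two joint laws are within $O(n^{-1/2})$ in TV. □

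*Proof of Theorem 1.* Telescoping with Lemma B.4, agent $i$'s value equals
$$\mathbb EV_0+\sum_{t\ge0}\gamma^t\,\mathbb E\big[Q(s_t^i,a_t^i;m_t,y_t)-V_t\big]+O(\alpha).$$
Under any deviation the sum is at most $O(\alpha)$, by Eq. (5), Lemma B.3, and $\gamma^H\le\alpha$. Under $\pi^i$ it is at least $-O(\alpha)$, since $\pi^i$ is within $\alpha$ of $\psi$ in TV. The term $\mathbb EV_0$ is the same in both cases. □

## C PROOF OF COROLLARY 1

Take $k$ from Theorem 1 at accuracy $\epsilon/2$. Let $\delta$ be a small multiple of $k^{-2}$, and let $N\ge\delta^{-4}$. Choose an $O(\delta)$-net of $\Delta(\mathcal C\times\mathcal B)$ consisting of $\delta^{-O(1)}$ realizable histograms with all masses at least $\delta$. Query each net point $\lceil1/\delta\rceil$ times. Each answer yields an empirical transition matrix, with one row per pair $(x,b)$.

Say that a kernel *fits* if, at every net point, the answers can be labeled by shocks so that:

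- each label has frequency within $1/(4|\Omega|^2)$ of $1/|\Omega|$;
- each empirical matrix is rowwise within $\delta$ of the kernel's matrix for its label.

Each row uses at least $\delta^{-3}$ agents. By Hoeffding's inequality, the true kernel fits except with probability $\delta^{-O(1)}e^{-\Omega(1/\delta)}\le(1-\gamma)\epsilon/2$. Choose any fitting kernel $p'$ that is regular with the same constants, and return its policy from Theorem 1. If none fits, return any panel policy.

Suppose the true kernel fits. At a net point, join a true label to a label of $p'$ if some answer carries both. The frequency bounds imply that any $j$ true labels have at least $j-1/2$ neighbors, and hence at least $j$. Hall's theorem gives a bijection of labels under which the two kernels are within $2\delta$.

By Lipschitz continuity, every $\nu$ has such a bijection with error $O(\delta)\le k^{-2}$. Relabeling the true shocks separately at each $\nu$ does not change $P$. The true game is therefore $M_N(\tilde p,\mu)$ for some $\tilde p$ within $k^{-2}$ of $p'$, and the returned policy has gap at most $\epsilon/2$. The failure event adds at most $\epsilon/2$ in expectation. □

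## D AN EQUATION WITH NO APPROXIMATE SOLUTION

Fix $d\ge3$ and $\Omega=\{0,\dots,d\}$. Give $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ the supremum metric and Lebesgue measure $|\cdot|$. Let $A_0$ be the identity, let $A_1$ add $\theta_2$ to $\theta_1$, and for $j\ge2$ let $A_j$ add $\theta_1$ to $\theta_j$. These maps preserve measure and fix the last coordinate axis pointwise.

**Lemma D.1** (Expansion). *If $|E|\ge1/2$, then $\big|\bigcup_\omega A_\omega^{-1}E\big|\ge1/2+1/(72d^2)$.*

*Proof.* We may assume $|E|=1/2$. Put $\varphi=2\cdot\mathbf 1_E-1$ and $\sigma=\max_\omega\|\varphi\circ A_\omega-\varphi\|_2$. The weights $|\hat\varphi(z)|^2$ form a probability measure $\mathsf P$ on $\mathbb Z^d\setminus\{0\}$. By Parseval and Cauchy–Schwarz, $|\mathsf P(A_\omega^\top X)-\mathsf P(X)|\le\sigma$ for every set $X$.

Partition the frequencies into $X_\pm=\{\pm z_1z_2>0\}$, $X_1=\{z_1\ne0=z_2\}$, and, for $j\ge2$, the set $X_j$ of vectors whose first nonzero coordinate is the $j$th.

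The sets $A_1^\top(X_+\cup X_1)$ and $A_2^\top X_+$ lie in $X_+$. They are disjoint, since $|z_2|\ge|z_1|$ on the first and $|z_2|<|z_1|$ on the second. Hence $\mathsf P(X_+)+\mathsf P(X_1)\le2\sigma$. In the same way, the sets $A_2^{-\top}(X_-\cup X_2)$ and $A_1^{-\top}X_-$ give $\mathsf P(X_-)+\mathsf P(X_2)\le2\sigma$. For $j\ge3$ we have $A_j^\top X_j\subseteq X_1$, so $\mathsf P(X_j)\le3\sigma$.

Summing gives $\sigma\ge1/(3d)$. The claim follows from $\|\varphi\circ A_\omega-\varphi\|_2^2=8|A_\omega^{-1}E\setminus E|$. □

**Lemma D.2.** *There are $K,\epsilon_1>0$, a positive integer $\Lambda$, and smooth functions $g_\omega:\mathbb T^d\to\mathbb C$ with $|g_\omega|\le1$ such that, for $F_\omega=\Lambda A_\omega$ and $T$ as in Eq. (1), every measurable $f:\mathbb T^d\to[-1,1]$ satisfies $\int|Tf-f|\ge\epsilon_1$.*

*Proof.* Let $\eta>0$ be small in terms of $d$, and put $K=(d+1)/\eta$.

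*Step 1: coefficients that detect differences.* Let $\xi_\omega$, $\omega\in\Omega$, be independent and uniform on the complex square $[0,\frac12]+\mathrm i[0,\frac12]$. Fix complex numbers $\Delta_\omega$ with $\eta\le\max_\omega|\Delta_\omega|\le2$, and put $Z=K\operatorname{Re}\mathbb E_\omega\xi_\omega\Delta_\omega$. Given all but one suitably chosen real coordinate of $\xi$, the variable $Z$ is uniform on an interval of length at least $1/4$. Thus $\Pr(|e^{\mathrm iZ}-1|\le3\eta)\le C_0\eta$ for an absolute constant $C_0$.

Rounding $\xi$ to a fine uniform grid changes $Z$ by at most $\eta$. This gives a finite list of equally likely vectors for which
$$\Pr\big(|e^{\mathrm iZ}-1|\le2\eta\big)\le C_0\eta\quad\text{for every such }\Delta.\tag{7}$$

*Step 2: the data.* Let $\Lambda\ge1/\eta$ be an even multiple of the length of the list. For $\theta\in[0,1)^d$, let $\xi(\theta)$ be the list entry indexed cyclically by $\lfloor\Lambda\theta_1\rfloor$. For uniform $\theta$, this entry is uniform on the list and independent of $\theta'=\Lambda\theta\bmod1$. Put
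$$\varsigma(\theta)=(-1)^{\lfloor\Lambda\theta_d\rfloor},\qquad g_\omega(\theta)=\xi_\omega(\theta)\,\varsigma(F_\omega\theta).$$
With $u=\varsigma\cdot(h\circ f)$, we have $Tf(\theta)=\operatorname{Re}\mathbb E_\omega\,\xi_\omega(\theta)u(A_\omega\theta')$.

*Step 3: disagreement at every scale.* Suppose $\int|Tf-f|<\eta^2/K$. Let $t_j=(0,\dots,0,\Lambda^{-j})$ and
$$E_j=\{\theta:|u(\theta+t_j)-u(\theta)|\ge\eta\}.$$
Translation by $t_j$ leaves $\xi$ unchanged and shifts each $F_\omega\theta$ by $t_{j-1}$. Outside a set of measure $4\eta$, the bound $K|Tf-f|\le\eta/2$ holds at both $\theta$ and $\theta+t_j$.

Translation by $t_1$ preserves $Tf$ and flips $\varsigma$, so $|E_1|\ge1-4\eta\ge1/2$.

Now let $j\ge2$ and assume $|E_{j-1}|\ge1/2$. By Lemma D.1, some $A_\omega\theta'$ lies in $E_{j-1}$ with probability at least $1/2+1/(72d^2)$. For such $\theta'$, apply Eq. (7) with $\Delta_\omega=u(A_\omega\theta'+t_{j-1})-u(A_\omega\theta')$. It gives $|h(Tf(\theta+t_j))-h(Tf(\theta))|>2\eta$, except with probability $C_0\eta$. The sign $\varsigma$ changes with probability at most $1/\Lambda\le\eta$. Therefore
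$$|E_j|\ge\tfrac12+\tfrac1{72d^2}-(C_0+5)\eta\ge\tfrac12.$$
So $\int|u(\cdot+t_j)-u|\ge\eta/2$ for all $j\ge1$, which contradicts the continuity of translation in $L^1$.

Thus $\int|Tf-f|\ge\eta^2/K$ for every $f$. Put $\epsilon_1=\eta^2/(2K)$ and mollify each $g_\omega$ with $L^1$ error at most $\epsilon_1$. This changes every $Tf$ by at most $\epsilon_1$ in $L^1$. □

## E LOWER BOUNDS FOR SHARED POLICIES

**The models.** Let $\mathcal D=\{\pm4,\pm4\mathrm i\}$. For complex $|w|\le1$, define a distribution on $\mathcal D$ by
$$q[w](\zeta)=\tfrac14\big(1+\tfrac18\operatorname{Re}(\zeta^*w)\big),$$
where $\zeta^*$ is the complex conjugate. It is affine in $w$, has mean $w$, and is bounded below by $1/8$.

Local states are $x=(\zeta_0,\dots,\zeta_d)\in\mathcal D^{d+1}$, and actions are $\pm1$. Given $\nu$, let $\bar a$ be the mean action. For $1\le j\le d$, write the mean of $\zeta_j$ as $\varrho_je^{2\pi\mathrm i\hat\theta_j}$, with $\varrho_j\ge0$ and with $\hat\theta_j=0$ if $\varrho_j=0$. Let $\chi=\min\{1,\max\{0,4\min_j\varrho_j-1\}\}$.

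For $0<\beta\le1/2$ and a $1$-Lipschitz map $\phi:\mathbb T^d\to\mathbb R^d$, put $\theta^\omega=F_\omega\hat\theta+\phi(\hat\theta)$ and
$$p^\phi_\omega(\cdot\mid x,b,\nu)=q\big[\chi\beta g_\omega(\hat\theta)(b-\bar a)\big]\otimes\bigotimes_{j=1}^dq\big[\chi e^{2\pi\mathrm i\theta_j^\omega}\big],$$
$$r(x,b,\nu)=\tfrac12+\tfrac1{10}\big(\operatorname{Re}(\zeta_0h(\bar a))-\gamma\beta\,b\,\bar a\big).$$
The cutoff $\chi$ vanishes near the singularities of $\hat\theta$. These models are therefore regular, with constants independent of $\phi$, and $p^\phi$ is within $O(\sup|\phi|)$ of $p^0$.

Let $\lambda_\theta=q[0]\otimes\bigotimes_jq[e^{2\pi\mathrm i\theta_j}]$. The initial distribution $\mu_N$ draws $\theta$ uniformly and then $s\sim\lambda_\theta^{\otimes N}$. Under it, $\chi=1$ with probability $1-O(1/N)$, and $\mathbb E\operatorname{dist}(\hat\theta,\theta)=O(N^{-1/2})$.

Fix a shared policy $\pi$. With $(\theta,s)$ drawn as above and $a\sim\pi(\cdot\mid s)$, define
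$$G(s)=\mathbb E[\bar a\mid s],\qquad f(\theta)=\mathbb E[\bar a\mid\theta],\qquad U(\theta)=\mathbb E[h(\bar a)\mid\theta],\qquad v=\mathbb E|G(s)-f(\theta)|,$$
$$Y_z(\theta)=\operatorname{Re}\mathbb E_\omega\,g_\omega(\theta)U(F_\omega\theta+z),\qquad\mathcal E(\phi)=\mathbb E\big|Y_{\phi(\hat\theta)}(\hat\theta)-G(s)\big|.$$
Thus $v$ measures the volatility of the price given $\theta$, and $\mathcal E$ measures mispricing. None of these quantities depends on $\beta$.

**Lemma E.1** (Mispricing is exploitable). *There is $C_1$, depending only on $\gamma$, such that*
$$\mathrm{NashGap}_{M_N(p^\phi,\mu_N)}(\pi)\ge\tfrac{\gamma\beta}{10}\big(\mathcal E(\phi)^2-C_1\beta\big)-o(1)$$
*as $N\to\infty$, uniformly over $\phi$ and shared $\pi$.*

*Proof.* Here the constants in $O(\beta)$ and $O(\beta^2)$ depend only on $\gamma$. Put $u(m)=\mathbb E[h(\bar a)\mid s]$ for any $s$ with histogram $m$.

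Consider two agents $i,j$ in the same state $s$. Given $a$ and $\omega$, their next local states have laws within $O(\beta)$ in TV. If these laws were equal, symmetry would make their expected continuation values equal. Hence
$$V_\pi^i(s)-V_\pi^j(s)=\tfrac1{10}\operatorname{Re}\big((\zeta_0^i-\zeta_0^j)u(m)\big)+O(\beta).$$
An agent's value depends only on its local state $x$ and on $m$. So, for a bounded function $\bar V$,
$$V(x,m)=\bar V(m)+\tfrac1{10}\operatorname{Re}(\zeta_0u(m))+O(\beta).\tag{8}$$
When $m(x)=0$, define $V(x,m)$ by this formula with zero remainder.

Now fix $s$ with $\chi=1$, the actions of agents $2,\dots,N$, and $\omega$. Let $\nu$ be the state–action histogram when $a^1=+1$, and let $\mathcal L$ be the resulting law of the next histogram $m'$. Changing $a^1$ moves $\nu$ by $2/N$. By Lemma A.1(b) and (c), under either action $b$ the law of $(s'^1,m')$ is within $o(1)$ in TV of $p^\phi_\omega(\cdot\mid s^1,b,\nu)\otimes\mathcal L$.

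By Eq. (8), the continuation values of the two actions differ by
$$\tfrac\beta5\operatorname{Re}\big(g_\omega(\hat\theta)\,\mathbb E_{\mathcal L}u(m')\big)+O(\beta^2)+o(1).$$
Lemma A.1(d) applies to $\mathcal L$ with $\lambda=\lambda_{\theta^\omega}$, $c_i=(a^i-\bar a)/2$, and $\varphi=\frac\beta4\operatorname{Re}(\zeta_0^*g_\omega(\hat\theta))$. It gives $\mathbb E_{\mathcal L}u(m')=U(\theta^\omega)+O(\beta)$.

Write $Y=Y_{\phi(\hat\theta)}(\hat\theta)$. Averaging and adding the immediate reward, the action value of $+1$ exceeds that of $-1$ by
$$\Delta(s)=\tfrac{\gamma\beta}5\big(Y-G+O(\beta)\big)+o(1).$$
Acting greedily at time $0$ and then following $\pi$ gains $\frac12\mathbb E[|\Delta|-a^1\Delta]$. A stationary best response gains at least as much. Since $Y-G$ depends only on the histogram, exchangeability gives $\mathbb E[a^1(Y-G)]=\mathbb E[G(Y-G)]$. Finally, $|Y|\le1$ implies $|Y-G|-G(Y-G)\ge(Y-G)^2$. Jensen's inequality completes the proof. □

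For a constant $D$, let $\Phi'$ be uniform on $[0,D/\sqrt N]^d$. Let $\Phi$ equal $0$ or $\Phi'$ with probability $1/2$ each. We identify a vector with the corresponding constant map.

**Lemma E.2** (Mispricing is unavoidable). *There are $v_0,D>0$ and $\epsilon_2\in(0,\epsilon_1/2]$, independent of $\beta$, such that for all large $N$ and every shared $\pi$:*

*(a) $v\le v_0$ implies $\mathcal E(0)\ge\epsilon_1/2$;*

*(b) $\mathbb E\,\mathcal E(\Phi)\ge\epsilon_2$.*

*Proof.* Constants in this proof depend only on $d$ and the data of Lemma D.2.

(a) Let $w(\theta)=\mathbb E[\,|h(\bar a)-h(f(\theta))|\mid\theta\,]$. Actions are independent given $s$, so $\int w\le K(v+N^{-1/2})$.

If $\operatorname{dist}(\theta',\theta'')\le R/\sqrt N$, the density of $\lambda_{\theta'}^{\otimes N}$ with respect to $\lambda_{\theta''}^{\otimes N}$ has second moment $(1+O(R^2/N))^N\le e^{O(R^2)}$. By Cauchy–Schwarz,
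$$|U(\theta')-h(f(\theta''))|\le e^{O(R^2)}\sqrt{2w(\theta'')}.$$
Apply this with $\theta'=F_\omega\hat\theta$ and $\theta''=F_\omega\theta$. The distance condition fails with probability $O(1/R)$, and $\theta''$ is uniform. Since $g_\omega$ is Lipschitz,
$$\mathbb E|Y_0(\hat\theta)-Tf(\theta)|\le e^{O(R^2)}\sqrt{2K(v+N^{-1/2})}+O(1/R)+o(1).$$
Choose $R$ large and then $v_0\le\epsilon_1/4$ small, so that the right side is at most $\epsilon_1/4$ when $v\le v_0$ and $N$ is large. Lemma D.2 then gives
$$\epsilon_1\le\int|Tf-f|\le\epsilon_1/4+\mathcal E(0)+v,$$
which proves (a).

(b) Let $\bar Y=\mathbb E_{\Phi'}Y_{\Phi'}$. Averaging the bounded function $U$ over a cube of side $D/\sqrt N$ makes it $O(\sqrt N/D)$-Lipschitz. Hence $\mathbb E|\bar Y(\hat\theta)-\bar Y(\theta)|=O(1/D)+o(1)$. By Jensen's inequality,
$$v\le2\,\mathbb E|G(s)-\bar Y(\theta)|\le2\,\mathbb E\,\mathcal E(\Phi')+O(1/D)+o(1).$$
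Choose $D$ so that the last two terms total at most $v_0/2$ for large $N$. Then either $\mathbb E\,\mathcal E(\Phi')\ge v_0/4$, or $v\le v_0$ and part (a) applies. Take $\epsilon_2=\min(\epsilon_1/4,v_0/8)$. □

Fix $\beta$ with $C_1\beta\le\epsilon_2^2/8$, and put $\epsilon_0=\gamma\beta\epsilon_2^2/100$. For large $N$ and any random pair $(\pi,\phi)$ with $\pi$ shared, Lemma E.1 and Jensen's inequality give
$$\mathbb E\,\mathcal E(\phi)\ge\epsilon_2/2\quad\Longrightarrow\quad\mathbb E\,\mathrm{NashGap}_{M_N(p^\phi,\mu_N)}(\pi)>\epsilon_0.\tag{9}$$

*Proof of Theorem 2.* Take $d=3$ and $p=p^0$.

(a) Suppose $\pi$ reads $k$ agents. We may pad agent 1's procedure to inspect exactly $k$ distinct others. Because $\pi$ is shared, $G(s)$ is the mean output of this procedure on a uniformly permuted copy of $s$. The values it sees form an ordered sample without replacement of size $k+1$, however the indices are chosen.

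Thus $G$ is a U-statistic of order $k+1$ with a kernel bounded by $1$. On $N$ i.i.d. inputs, such a statistic has variance at most $(k+1)/N$ (Hoeffding, 1948). Conditioning on $\theta$ gives $v\le\sqrt{(k+1)/N}$. For $k\le v_0^2N/2$ and large $N$, Lemma E.2(a) and Eq. (9) give the claim.

(b) By Lemma E.2(b) and Eq. (9), the gap exceeds $\epsilon_0$ for some realization of $\Phi$. The corresponding kernel is within $O(D/\sqrt N)$ of $p^0$. □

*Proof of Theorem 3.* The class consists of the models $p^\phi$. Put $\kappa=\epsilon_2/(16d+8)$. Partition $\mathbb T^d$ into $n^d$ congruent cubes, where $n=\lfloor c'\sqrt N\rfloor$ and $c'$ is a small constant. Give each cube $Z$ an independent copy $\Phi_Z$ of $\Phi$, and set
$$\phi(\theta)=\Phi_Z\min\{1,\ n\operatorname{dist}(\theta,\partial Z)/\kappa\},\qquad\theta\in Z.$$
This map is $1$-Lipschitz when $c'\le\kappa/D$.

The answer to a query depends on $\phi$ only through the cube containing the query's $\hat\theta$. Reveal that cube's $\Phi_Z$ to the algorithm. Given the resulting transcript and the algorithm's randomness, the output $\pi$ is fixed and every unrevealed $\Phi_Z$ keeps its prior law.

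Suppose the algorithm makes at most $\kappa n^d$ queries, and draw $(\theta,s)$ independently of its run. Exclude three events:

- the cube containing $\theta$ was revealed, which has probability at most $\kappa$;
- $\theta$ is within $2\kappa/n$ of that cube's boundary, which has probability at most $4d\kappa$;
- $\operatorname{dist}(\hat\theta,\theta)>\kappa/n$, which has probability $O(c'/\kappa)\le\kappa$ for small $c'$.

Outside these events, $\phi(\hat\theta)$ has the law of $\Phi$ conditionally on the run and on $(\theta,s)$. The integrand defining $\mathcal E$ is at most $2$. Applying Lemma E.2(b) to each possible output gives
$$\mathbb E\,\mathcal E(\phi)\ge\epsilon_2-2(4d+2)\kappa=\epsilon_2/2.$$
By Eq. (9), the algorithm's expected gap exceeds $\epsilon_0$ for some $\phi$. Since $\kappa n^d=\Omega(N^{d/2})$, the theorem follows. □
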